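# Lagrangian duality for closely convexlike functions: a nearest point and a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Lagrangian duality theorems of Frenk and Kassay. They concern a feasible problem with finitely many constraints, ordered by a convex cone $K$, whose constraint and objective functions form a closely $K\times\mathbb R_+$-convexlike pair. The dual value then equals the lower limit of the value function at the origin. Under a regularity condition on the image set and a generalized Slater condition, it is attained and equals the primal value. The proof uses one nearest point, the vertices of one cube and the Weierstrass theorem. It needs no conjugate functions, subgradients, proper separation or calculus of relative interiors.

**Keywords.** Lagrangian duality, closely convexlike functions, nearest point.

## 1 Introduction.

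Let $D$ be a nonempty set, let $f:D\to\mathbb R$ and $F:D\to\mathbb R^m$ be functions, and let $K\subseteq\mathbb R^m$ be a nonempty convex cone. The cone need not be closed, contain $\mathbf 0$ or have interior points. We study the problem

$$v(P):=\inf\{f(x):x\in D,\ F(x)\in-K\},\tag{P}$$

which we assume to be feasible, and its Lagrangian dual

$$v(D):=\sup\{\theta(\lambda):\lambda\in K^*\}.\tag{D}$$

Here $K^*:=\{\lambda:\lambda^\top k\ge0\text{ for all }k\in K\}$ and $\theta(\lambda):=\inf\{f(x)+\lambda^\top F(x):x\in D\}$. One always has $v(D)\le v(P)$. For convex data, a generalized Slater condition gives equality and dual attainment (cf. [13]). Frenk and Kassay [6] replaced convexity of the data by convexity of the *closure* of the set

$$E:=\{(F(x),f(x)):x\in D\}+(K\times\mathbb R_+).$$

Their main results, Theorems 24 and 25 of [6], express $v(D)$ under this hypothesis as a lower limit of perturbed primal values. If $E$ contains the relative interior of its closure, they also express it as a limit along rays. If moreover $\mathbf 0$ is a relative interior point of $F(D)+K$, strong duality follows.

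We reprove both theorems under the same hypotheses. Section 2 contains two elementary lemmas on sets. In Section 3 the first lemma determines where the closure of $E$ meets the vertical axis, and this gives the dual value. The second gives both dual attainment and the limit along rays. The Appendix, which the main proof does not use, derives from the first lemma the dual characterizations in Theorems 12 and 14 of [6].

The proof in [6] passes through a theory of almost convex functions. It relies on the Fenchel–Moreau theorem, the existence of subgradients, the formula for the relative interior of an epigraph and the continuity of closed convex functions along segments, with separate arguments for improper functions. Boţ, Kassay and Wanka [2] developed this approach further. Huy, Nam and Yen [10] simplified their proofs by a calculus of relative interiors for nearly convex sets. The strong duality statement was obtained earlier in [5] by the image space approach of Giannessi [7].

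The shortest earlier route known to us, and the closest to ours, is to apply the min common/max crossing theorems (cf. [1], Sections 4.3 and 4.4) to the closure of $E$. It uses the nonvertical hyperplane theorem for the dual value and the proper separation theorem for attainment. The limit along rays then requires the line segment principle and the rule for the relative interior of a linear image (cf. [13], Section 6). Below, the first of these four results is replaced by a single nearest point inequality, and the other three by one observation about a cube. Both are proved in full.

The individual devices are classical. Nearest points give the usual proof of strict separation, and a point of the effective domain is the usual means of excluding a vertical hyperplane (cf. [4], Chapter I). Vertices of a polytope are used to bound convex functions locally, and coercivity is a standard way to obtain dual solutions (cf. [9]). Minimizing the distance from the image of a problem to a target value goes back at least to Morrison [12]. A proof of the smooth multiplier rule in a similarly elementary spirit is given in [8]. Our contribution is to show that these devices alone yield the full theorems of [6].

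## 2 On nearest points and cubes.

We write $B$ for the closed Euclidean unit ball, and $cl$, $conv$, $lin$ and $aff$ for the closure and the convex, linear and affine hulls. For any set $S$, convex or not, $ri(S)$ is the interior of $S$ relative to $aff(S)$.

**Lemma 1** *If $C\subseteq\mathbb R^n$ is nonempty, closed and convex and $z\in\mathbb R^n$, then there is a vector $w\in C-z$ satisfying $w^\top(c-z)\ge\|w\|^2$ for every $c\in C$.*

*Proof.* Let $w$ have least norm in the closed set $C-z$. For $d\in C-z$ and $0<t\le1$, convexity gives

$$0\le\|w+t(d-w)\|^2-\|w\|^2=2t\,w^\top(d-w)+t^2\|d-w\|^2 .$$

Divide by $t$ and let $t\downarrow0$. $\square$

**Lemma 2** *Let $E\subseteq\mathbb R^m\times\mathbb R$ satisfy $E+(\{\mathbf 0\}\times\mathbb R_+)\subseteq E$, and suppose that its projection $Y$ onto $\mathbb R^m$ contains $\mathbf 0$. Put $L:=lin(Y)=aff(Y)$. Then for every $y_1\in ri(Y)$ there are $\delta>0$ and $M\in\mathbb R$ with*

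$$\big(y_1+\delta(B\cap L)\big)\times[M,\infty)\subseteq conv(E).\tag{1}$$

*Proof.* For small $\delta>0$, the set $Y$ contains a cube $Q$ of the space $L$ with centre $y_1$ and side $2\delta$ (a single point if $L=\{\mathbf 0\}$). Since $Q$ has finitely many vertices, there is an $M$ such that $(a,r)\in E$ for every vertex $a$ and every $r\ge M$. Hence $Q\times[M,\infty)\subseteq conv(E)$, and $Q$ contains $y_1+\delta(B\cap L)$. $\square$

## 3 Lagrangian duality and closely convexlike functions.

Put $H(x):=(F(x),f(x))$ and

$$E:=H(D)+(K\times\mathbb R_+),\qquad C:=cl(E),\qquad Y:=F(D)+K,\qquad L:=lin(Y).$$

The function $H$ is called *closely $K\times\mathbb R_+$-convexlike* if $C$ is convex. The set $Y$ is the projection of $E$, so $C\subseteq L\times\mathbb R$. Feasibility of (P) means $\mathbf 0\in Y$, and so Lemma 2 applies to $E$.

We first express both problems in terms of $E$. The value function

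$$p(y):=\inf\{f(x):x\in D,\ y-F(x)\in K\}$$

satisfies $p(\mathbf 0)=v(P)$ and

$$p(y)<r\ \Longrightarrow\ (y,r)\in E\ \Longrightarrow\ p(y)\le r.\tag{2}$$

As in [6], the lower limit of $p$ at $\mathbf 0$ means $\sup_{\epsilon>0}\inf_{\|y\|\le\epsilon}p(y)$. By relation (2), it is at most $b$ whenever $(\mathbf 0,b)\in C$, and $(\mathbf 0,b)\in C$ whenever it is less than $b$. Thus

$$\liminf_{y\to\mathbf 0}p(y)=\inf\{b\in\mathbb R:(\mathbf 0,b)\in C\}.\tag{3}$$

On the dual side, $\inf_{k\in K}\lambda^\top k$ equals $0$ for $\lambda\in K^*$ and $-\infty$ otherwise. Hence

$$q(\lambda):=\inf\{r+\lambda^\top y:(y,r)\in E\}=\begin{cases}\theta(\lambda)&\text{if }\lambda\in K^*,\\-\infty&\text{otherwise,}\end{cases}\tag{4}$$

and $v(D)=\sup_{\lambda\in\mathbb R^m}q(\lambda)$. The infimum in (4) is unchanged if $E$ is replaced by $C$ or by $conv(E)$.

**Lemma 3** *If $\mathbf 0\in Y$ and $C$ is convex, then for every real $b$*

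$$(\mathbf 0,b)\in C\iff b\ge v(D).$$

*Proof.* If $(\mathbf 0,b)\in C$, then $q(\lambda)\le b$ for every $\lambda$, and so $v(D)\le b$. If $(\mathbf 0,b)\notin C$, Lemma 1 gives a nonzero $w=(u,\mu)$ with

$$u^\top y+\mu(r-b)\ge\|w\|^2>0\quad\text{for every }(y,r)\in C.$$

Since $\mathbf 0\in Y$, we may substitute a point $(\mathbf 0,r)$ with $r>b$, and this shows $\mu>0$. Dividing by $\mu$ gives $v(D)\ge q(u/\mu)\ge b+\|w\|^2/\mu>b$. $\square$

We now obtain Theorem 24 of [6]. Here and below the value $v(D)=-\infty$ is allowed.

**Theorem 4** *Let $\mathbf 0\in F(D)+K$ and let $H$ be closely $K\times\mathbb R_+$-convexlike. Then*

$$v(D)=\liminf_{y\to\mathbf 0}p(y).\tag{5}$$

*In particular, $v(D)=p(\mathbf 0)$ if and only if $p$ is lower semicontinuous at $\mathbf 0$. If $\mathbf 0\in ri(F(D)+K)$, then (D) has an optimal solution.*

*Proof.* Relation (3) and Lemma 3 give (5), and the second assertion is then the definition of lower semicontinuity.

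For the last assertion, take $y_1=\mathbf 0$ in (1). For nonzero $\lambda\in L$, the point $(-\delta\lambda/\|\lambda\|,M)$ lies in $conv(E)$, so

$$q(\lambda)\le M-\delta\|\lambda\|.$$

As an infimum of continuous functions, $q$ is upper semicontinuous. It therefore attains its supremum over $L$ at some $\lambda_0$. Since $Y\subseteq L$, projecting $\lambda$ orthogonally onto $L$ does not change $q(\lambda)$, and so $q(\lambda_0)=v(D)$. If $v(D)>-\infty$, then $\lambda_0\in K^*$ by (4). Otherwise every element of $K^*$ is optimal. $\square$

The argument for attainment did not use the convexity of $C$. To pass from the lower limit to a limit, Frenk and Kassay impose the regularity condition

$$ri(C)\subseteq E,\tag{6}$$

which is relation (56) of [6]. The next result is their Theorem 25.

**Theorem 5** *Let $\mathbf 0\in F(D)+K$, let $H$ be closely $K\times\mathbb R_+$-convexlike and let (6) hold. Then*

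$$v(D)=\lim_{t\downarrow0}p(ty_1)\quad\text{for every }y_1\in ri(F(D)+K).$$

*If $\mathbf 0\in ri(F(D)+K)$, then (D) has an optimal solution and $v(D)=p(\mathbf 0)=v(P)$.*

*Proof.* Take $\delta$ and $M$ from Lemma 2, a real $b\ge v(D)$ and $0<t\le1$. The convex set $C$ contains the set in (1) and, by Lemma 3, the point $(\mathbf 0,b)$. Hence

$$\big(ty_1+t\delta(B\cap L)\big)\times[(1-t)b+tM,\infty)\subseteq C\subseteq L\times\mathbb R .$$

Every point $(ty_1,r)$ with $r>(1-t)b+tM$ therefore lies in $ri(C)$, and by (6) in $E$. By (2) this gives

$$p(ty_1)\le(1-t)b+tM.$$

Letting $t\downarrow0$ and then $b\downarrow v(D)$ yields $\limsup_{t\downarrow0}p(ty_1)\le v(D)$, while (5) yields $\liminf_{t\downarrow0}p(ty_1)\ge v(D)$. For the last assertion, take $y_1=\mathbf 0$ and use Theorem 4 for attainment. $\square$

Condition (6) is automatic when $K$ has interior points (cf. [3], [6]). In that case $ri(C)=int(C)$. For $z\in int(C)$ the open set $z-int(K\times\mathbb R_+)$ meets $C$, hence meets $E$, and so $z\in E+(K\times\mathbb R_+)\subseteq E$. For general cones the condition cannot be dropped.

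**Example 6** *Let $D=\mathbb R$, $K=\{0\}$ and $F(x)=x$, with $f(0)=1$ and $f(x)=0$ for $x\ne0$. Then $C=\mathbb R\times\mathbb R_+$ is convex and $Y=\mathbb R$, but $v(D)=0<1=v(P)$.*

## 4 Appendix

We show that Lemma 1 also gives the dual characterizations of [6], without the dual representation of $ri(K)$ used there. Write $K^\perp$ for the orthogonal complement of $K$. The next lemma is a known consequence of Moreau's decomposition (cf. [11]).

**Lemma 7** *If $\epsilon>0$ and $\lambda^\top z\ge-\epsilon\|\lambda\|$ for every $\lambda\in K^*$, then $z\in cl(K)+\epsilon B$.*

*Proof.* Lemma 1 gives $w\in cl(K)-z$ with $w^\top k\ge w^\top z+\|w\|^2$ for every $k\in cl(K)$. A linear function that is bounded below on a cone is nonnegative on it, so $w\in K^*$. Taking $k=\mathbf 0$ gives $\|w\|^2\le-w^\top z\le\epsilon\|w\|$, and so $\|w\|\le\epsilon$. $\square$

Let $S$ be the set of points $\alpha F(x_1)+(1-\alpha)F(x_2)$ with $x_1,x_2\in D$ and $0<\alpha<1$. The following result restates Theorems 14 and 12 of [6].

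**Theorem 8** *The set $cl(F(D)+K)$ is convex if and only if for every $s\in S$ and $\epsilon>0$ there are $x_0\in D$ and $y_0\in\epsilon B$ such that $z:=s-F(x_0)$ satisfies*

$$\lambda^\top z\ge-\epsilon\|\lambda\|\ \text{ for }\lambda\in K^*\setminus K^\perp,\qquad\lambda^\top(z+y_0)=0\ \text{ for }\lambda\in K^\perp.\tag{7}$$

*The set $F(D)+ri(K)$ is convex if and only if the same holds with $y_0=\mathbf 0$.*

*Proof.* By the Cauchy–Schwarz inequality, $z+y_0\in K$ with $y_0\in\epsilon B$ implies (7). Conversely, (7) implies the hypothesis of Lemma 7, and hence $z\in cl(K)+\epsilon B$. The first condition therefore says exactly that $S\subseteq cl(F(D)+K)$. This closed set contains $F(D)$ and is stable under adding elements of $K$, so it is convex exactly when it contains $S$.

For the second part we use that $ri(K)$ is a nonempty convex cone with $cl(K)+ri(K)\subseteq ri(K)$ (cf. [13], Section 6). Convexity of $F(D)+ri(K)$ then means

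$$s+k\in F(D)+ri(K)\quad\text{for all }s\in S\text{ and }k\in ri(K).$$

If this holds, choose $k\in ri(K)\cap\epsilon B$ and then $x_0$ with $z+k\in K$. This gives (7) with $y_0=k$, and hence with $y_0=\mathbf 0$, because $k$ is orthogonal to $K^\perp$.

Conversely, given $s$ and $k$, choose $\epsilon>0$ with $k+(\epsilon B\cap lin(K))\subseteq ri(K)$, and choose $x_0$ satisfying (7) with $y_0=\mathbf 0$. Then $z\in lin(K)$, so Lemma 7 gives $z=c+e$ with $c\in cl(K)$ and $e\in\epsilon B\cap lin(K)$. Hence $s+k-F(x_0)=c+(k+e)\in ri(K)$. $\square$

## References

[1] Bertsekas, D.P. *Convex Optimization Theory*. Athena Scientific, Belmont, 2009.

[2] Boţ, R.I., Kassay, G. and G. Wanka. Duality for almost convex optimization problems via the perturbation approach. *Journal of Global Optimization*, 42:385–399, 2008.

[3] Breckner, W.W. and G. Kassay. A systematization of convexity concepts for sets and functions. *Journal of Convex Analysis*, 4, 1997.

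[4] Ekeland, I. and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, Amsterdam, 1976.

[5] Frenk, J.B.G. and G. Kassay. On classes of generalized convex functions, Gordan–Farkas type theorems and Lagrangian duality. *Journal of Optimization Theory and Applications*, 102:315–343, 1999.

[6] Frenk, J.B.G. and G. Kassay. Lagrangian duality and cone convexlike functions. ERIM Report ERS-2005-019-LIS, 2005. Journal version: *Journal of Optimization Theory and Applications*, 134:207–222, 2007. Our numbering refers to the report.

[7] Giannessi, F. Theorems of the alternative and optimality conditions. *Journal of Optimization Theory and Applications*, 42:331–365, 1984.

[8] Haeser, G. and D.O. dos Santos. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

[9] Hiriart-Urruty, J.-B. and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I, II*. Springer, Berlin, 1993.

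[10] Huy, N.Q., Nam, N.M. and N.D. Yen. Nearly convex optimal value functions and some related topics. arXiv:2303.07793, 2023.

[11] Moreau, J.J. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences de Paris*, 255:238–240, 1962.

[12] Morrison, D.D. Optimization by least squares. *SIAM Journal on Numerical Analysis*, 5:83–88, 1968.

[13] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton, 1970.
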